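# A Sharp Separation Threshold for Stochastic Blurring Mean Shift on Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic variant of blurring functional mean shift splits the sample into $m$ random subsets of size $\tilde n$ at every iteration and updates each subset separately. Morimoto, Chen, Huang and Tsay showed that one such update approximates the full-data update as $\tilde n\to\infty$, and asked whether the whole sequence does. We show that it need not, even for independent, well-separated observations and $m=2$. We consider a class of kernels of range $\tau$ that includes the truncated Gaussian, and distributions on $L^2([0,1])$ whose clusters have diameter at most $\ell<\tau$ and mutual distance at least $\Delta>\tau$. Our results are:

1. If $\Delta^2\ge\tau^2+\ell^2$, both algorithms recover the true partition.
2. For every smaller $\Delta$ there is a fixed bounded distribution, with infinitely many clusters, on which the full algorithm recovers the true partition while the stochastic variant returns a single cluster. This has probability tending to one as $\tilde n\to\infty$, uniformly in $m\ge2$.
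3. In the absence of ties at distance $\tau$, the two algorithms agree asymptotically for every fixed number of iterations. The distribution in (2) has no ties and can be chosen to collapse within any prescribed diverging number of iterations.

## 1 Introduction

Blurring mean shift repeatedly replaces every observation by a kernel-weighted average of the current observations, and groups together those that reach the same limit (Fukunaga and Hostetler, 1975; Cheng, 1995). With a flat kernel it is the opinion model of Hegselmann and Krause (2002). Its convergence for vector data was studied by Chen (2015) and by Yamasaki and Tanaka (2024).

Morimoto et al. (2025) developed the blurring functional mean shift (BFMS) algorithm for data in a Hilbert space. To avoid the quadratic cost of an iteration, they draw a fresh random partition at each step and let observations interact only within their subset, following Shiu et al. (2024). They proved a law of large numbers for a single step. They left open whether the stochastic sequence approaches the full-data sequence as the subset size grows.

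Earlier work does not settle this question. The same partitioning device is the random batch method of Jin, Li and Liu (2020). Its error analysis concerns small time steps, and the long-time bounds use confinement or connectivity assumptions. The stochastic mean shift analysed by Trigano et al. (2026) moves one random point at a time, but each move uses the whole sample.

The closest negative result is due to Blondel, Hendrickx and Tsitsiklis (2009). They showed, for the flat kernel on the line, that an added agent of arbitrarily small weight can slowly draw two clusters together. We borrow the idea that a small mass can decide the outcome. Here, however, nothing is added to the data. The random partition itself creates the disturbance, in a place that the full algorithm does not reach, and the infinite dimension amplifies it very quickly.

The main contributions are as follows.

1. We find the exact separation, $\Delta^2=\tau^2+\ell^2$, at which the stochastic variant is guaranteed to reproduce the full-data clustering. Sufficiency is an elementary convex hull argument. The substance is that no smaller separation suffices.
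2. Below the threshold we construct one distribution on which the full algorithm is exactly right and the stochastic variant merges everything. The example works for every sequence $(m,\tilde n)$ with $m\ge2$ and $\tilde n\to\infty$.
3. For tie-free distributions we extend the one-step law of large numbers to any fixed number of steps. We show that no diverging number of steps is valid for all such distributions.
4. We show that the example must be infinite-dimensional: no bounded distribution in finite dimension has the same properties.

Section 2 defines the algorithms and Section 3 states the results. Section 4 constructs the example and Section 5 concludes. The Supplementary Material contains preliminary estimates (Part A) and the proofs (Part B).

## 2 Methodology

### 2.1 Full-data and stochastic updates

Let $f_1,\dots,f_n$ be independent with distribution $P$ on $\mathcal H=L^2([0,1])$, where $n=m\tilde n$ and $\tilde n\ge2$. Let $\Pi_0,\Pi_1,\dots$ be uniform random partitions of $\{1,\dots,n\}$ into $m$ subsets of size $\tilde n$, independent of each other and of the data. Write $B_\nu(i)$ for the subset of $\Pi_\nu$ containing $i$. Starting from $f_i^{(0)}=f_i$, set

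$$
f_i^{(\nu+1)}=\frac{\sum_{j\in B_\nu(i)}K_\nu(\|f_j^{(\nu)}-f_i^{(\nu)}\|)\,f_j^{(\nu)}}{\sum_{j\in B_\nu(i)}K_\nu(\|f_j^{(\nu)}-f_i^{(\nu)}\|)}.
$$

Summing over all $j$ instead gives the full-data iterates $\hat f_i^{(\nu)}$; this is the case $m=1$. The output of either algorithm is the partition of the sample by common limits. The kernels satisfy the following condition.

**(K)** Each $K_\nu$ is nonincreasing, continuous on $[0,\tau]$ and zero on $(\tau,\infty)$, with $K_\nu(0)=1$. The function $\underline K=\inf_\nu K_\nu$ is positive on $[0,\tau)$, and $\underline K(0+)=1$.

The truncated Gaussian $K_\nu(r)=e^{-r^2/2h_\nu^2}\,1(r\le\tau)$ satisfies (K) for every bandwidth schedule bounded away from zero, including that of Morimoto et al. (2025). So do the flat kernel and kernels that vanish continuously, such as $(1-r^2/\tau^2)_+^2$.

### 2.2 Clustered distributions

We call $P$ **$(\ell,\Delta)$-clustered** if it is concentrated on finitely or countably many sets of positive probability, called clusters, with diameters at most $\ell$ and mutual distances at least $\Delta$. The **true partition** groups the observations by cluster. When $\ell<\tau<\Delta$, the histogram of pairwise distances has an empty valley around $\tau$.

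### 2.3 The population iteration

Let $\Phi_0$ be the identity. With $f'\sim P$ and $v=\Phi_\nu(f')-\Phi_\nu(f)$, define

$$
\Phi_{\nu+1}(f)=\Phi_\nu(f)+\frac{\mathbb E[K_\nu(\|v\|)\,v]}{\mathbb E[K_\nu(\|v\|)]}.
$$

The denominator is positive for $P$-almost every $f$, because $\mathcal H$ is separable. We call $P$ **tie-free** if $\|\Phi_\nu(f_1)-\Phi_\nu(f_2)\|\ne\tau$ almost surely for every $\nu$.

## 3 Convergence analysis

### 3.1 Main theorem

**Theorem 1 (Separation threshold).** *Assume (K) and let $0<\ell<\tau<\Delta$.*

**(A) Exact recovery.** *Suppose $\Delta^2\ge\tau^2+\ell^2$. For every $(\ell,\Delta)$-clustered $P$, every $m\ge1$ and every $\tilde n\ge2$, the algorithm returns the true partition almost surely.*

**(B) Collapse.** *Suppose $\Delta^2<\tau^2+\ell^2$. There is $\gamma>0$ such that, for every function $T:\mathbb N\to\mathbb N$ tending to infinity, some tie-free $(\ell,\Delta)$-clustered distribution $P$ on the ball of radius $\tau$ has the following properties.*

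*(i) With probability tending to one as $n\to\infty$, the full algorithm returns the true partition, and members of different clusters stay at least $\tau+\gamma$ apart at all iterations.*

*(ii) With probability tending to one as $\tilde n\to\infty$, uniformly in $m\ge2$, the stochastic algorithm returns a single cluster. Moreover, for all $\nu\ge T(\tilde n)$,*

$$
\frac1n\sum_{i=1}^n\|f_i^{(\nu)}-\bar f^{(\nu)}\|^2\le2^{-\nu}\tau^2
\qquad\text{and}\qquad
\frac1n\sum_{i=1}^n\|f_i^{(\nu)}-\hat f_i^{(\nu)}\|\ge\frac\tau2,
\tag{1}
$$

*where $\bar f^{(\nu)}$ is the mean of the stochastic iterates.*

The distribution in (B) does not depend on $n$ or $m$. For instance, all within-cluster distances may be at most $0.8\tau$ and all between-cluster distances at least $1.28\tau$. Splitting the sample into two random halves at each step then still merges every cluster.

**Remark 1 (The role of redrawing).** The failure does not come from the subsets being too small. By (i), applied with sample size $\tilde n$, a subset processed on its own is clustered correctly with probability tending to one. The damage is done by redrawing the partition.

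### 3.2 What remains valid for the stochastic variant

**Proposition 2 (LLN for finitely many steps).** *Assume (K) and let $P$ be tie-free. For every fixed $\nu$,*

$$
\mathbb E\Big[\frac1n\sum_{i=1}^n\|f_i^{(\nu)}-\hat f_i^{(\nu)}\|\Big]\to0
\quad\text{as }\tilde n\to\infty,\text{ uniformly in }m.
$$

The proof is a standard mean-field induction; compare Blondel et al. (2009) and Chen (2015). By (1), the fixed $\nu$ cannot be replaced by any diverging $T(\tilde n)$ that is chosen independently of $P$.

**Proposition 3 (Finitely many clusters).** *Assume (K) and $0<\ell<\tau<\Delta$. Let $P$ be $(\ell,\Delta)$-clustered with finitely many clusters, and suppose that property (i) of Theorem 1(B) holds for some $\gamma>0$. If $\tilde n/\log n\to\infty$, the stochastic algorithm returns the true partition with probability tending to one.*

A clustered distribution with compact support has finitely many clusters. So properties (i) and (ii) cannot both hold for bounded data in finite dimension.

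## 4 Construction of the example

We rescale so that $\tau=1$, and take logarithms to base 2. Choose $\varepsilon>0$ with

$$
\Delta^2\le1+\ell^2-2\varepsilon,\qquad R^2:=\tfrac12(1+\ell^2)+\varepsilon<1.
$$

Note that $\ell<R$. Each cluster $c$ will lie in its own finite-dimensional subspace $\mathcal H_c$, and these subspaces are mutually orthogonal. Using the Fourier basis, all the curves can be taken to be trigonometric polynomials.

### 4.1 Cluster shapes

**1. A target point.** Let $k_0=K_0(\ell)$, $q\ge3$ and $Q=2q+1$. Let $\Sigma$ be the simplex of probability vectors $\alpha=(\alpha_0,\dots,\alpha_Q)$, with vertices $e_0,\dots,e_Q$ and Euclidean norm $|\cdot|$. Put

$$
x=\frac{e_1+k_0(e_2+\dots+e_q)}{1+(q-1)k_0},\qquad
y=\frac{e_Q+k_0(e_{q+1}+\dots+e_{2q})}{1+qk_0},\qquad
z=\frac{x+k_1y}{1+k_1},
$$

where $k_1=K_1(\ell|x-y|/\sqrt2)$. Define the relatively open set

$$
U=\Big\{\alpha\in\Sigma:\ \alpha_0<\tfrac{k_0}2,\quad \alpha_1,\dots,\alpha_Q>0,\quad 1<\frac{\alpha_k}{\alpha_{k'}}<\frac{33}{32}\ \text{ for }2\le k\le q<k'\le2q\Big\}.
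$$

All coordinates of $x,y,z$ are at most $1/(qk_0)$, so $k_1\to1$ as $q\to\infty$. For $z$, each ratio in the definition of $U$ equals

$$
\frac{1+qk_0}{k_1(1+(q-1)k_0)},
$$

which exceeds 1 and tends to 1. Fix $q$ so large that $z\in U$ and $1/(qk_0)\le\varepsilon/2$. Then fix $\gamma>0$ with

$$
\gamma\le\min\Big\{\frac\varepsilon2,\frac{\ell^2}4,\frac{1-R}3\Big\},\qquad
\frac{\ell^2}2|\alpha-z|^2\ge3\gamma\quad\text{for all }\alpha\in\Sigma\setminus U.
$$

In particular $\gamma<1/10$. Put $\kappa=\underline K(1-\gamma)>0$.

**2. Simple clusters.** A simple cluster is a single function of squared norm $(1+\ell^2)/2$.

**3. Compound clusters.** Take orthonormal $\varphi,\varphi_0,\dots,\varphi_Q\in\mathcal H_c$ and set

$$
\iota_c(\alpha)=\sqrt{\tfrac12-\gamma}\;\varphi+\frac\ell{\sqrt2}\sum_{k=0}^Q(\alpha_k-z_k)\varphi_k,
\qquad
\|\iota_c(\alpha)\|^2=\tfrac12-\gamma+\tfrac{\ell^2}2|\alpha-z|^2.
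$$

A compound cluster consists of the atoms $\iota_c(e_0),\dots,\iota_c(e_Q)$, which are at mutual distance $\ell$. Atom 0 is called *common*, and the others *rare*.

Every atom of either kind of cluster has squared norm within $\varepsilon$ of $(1+\ell^2)/2$. Hence different clusters are at least $\Delta$ apart, and all iterates have norm at most $R$.

### 4.2 Cluster probabilities

Choose integers $t_1<t_2<\cdots$ such that $T(k)\ge2(r+1)$ for all $k\ge t_r$. We take $t_1$ large, in a way that depends only on $\ell$, $\Delta$ and the kernels; the requirements appear below and in B.6. For $u\ge2$ put

$$
g(u)=\sum_{r\ge1}2^{-r}\min\Big\{1,\frac{\log t_r}{\log u}\Big\}.
$$

Then $g=1$ on $[2,t_1]$, $g$ decreases to 0, and

$$
g(u)\log u\ \text{ is nondecreasing},\qquad g(u)\ge1/\log u.
\tag{2}
$$

The clusters are arranged in *levels* $u=t_1,t_1+1,\dots$. Level $u$ has total probability $g(u)-g(u+1)$, which is at least $u^{-2}$ when $t_1$ is large.

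- If $u=(2Q+1)d$ for an integer $d$, the level contains $2^u$ compound clusters, called *family $d$*. Each has probability $2^{-u-d}$, of which a fraction $4^{-d}$ is shared equally by its rare atoms.
- The remaining probability of every level is shared equally by $2^u$ simple clusters.

This defines $P$. For large $t_1$, every family has $d\ge2$, and a cluster $c$ of level $u$ has probability

$$
4^{-u}\le p_c\le2^{-u}.
\tag{3}
$$

With $\beta=1/(2Q+2)$, a cluster of family $d$ has probability $2^{-d/\beta}$, and the whole family has probability $2^{-d}$.

### 4.3 Outline of the mechanism

The first contact between two clusters requires a member of each to enter the region $\iota_c(U)$. The full algorithm avoids this region. Either a rare atom is missing from the sample, or the rare atoms appear symmetrically, or the common atom dominates.

Two successive random partitions break the symmetry and put a vanishing fraction of the sample exactly at the points $\iota_c(z)$. These *seeds* lie in orthogonal directions, so averaging takes them close to the origin. The origin is within range of every cluster. A small mass there attracts all much lighter clusters at once, and their total mass is far larger than its own. Repeating this step absorbs the whole sample.

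## 5 Conclusion

For clusters of diameter $\ell$, the stochastic variant is guaranteed to reproduce the full-data clustering exactly when the separation is at least $\sqrt{\tau^2+\ell^2}$. Below this value, no growth rate of the subset size gives such a guarantee. For tie-free distributions, the one-step law of large numbers extends to every fixed number of steps and, in general, no further.

The counterexample is asymptotic. It is atomic, it has infinitely many clusters of small probability, and its constants are large. It therefore does not indicate a failure on any particular data set. It does show that a convergence theory below the threshold needs more than separation and boundedness, for example compactness or a condition on the small clusters.

## Supplementary Material

### Part A. Preliminary estimates

Throughout, $a>0$ and $C$ denote constants independent of $m$ and $\tilde n$, and statements about the example are for sufficiently large $\tilde n$. We use Bernstein's and Azuma's inequalities. We also use the fact that the binomial Chernoff bounds hold for hypergeometric variables (Hoeffding, 1963, Section 6). Index $i$ is a *member* of the cluster containing its initial value $f_i$.

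**A.1 Geometry.** Call the points of $\iota_c(U)$ *exposed*. Every point in the convex hull of a cluster has squared norm at least $\frac12-\gamma$. Every unexposed one has squared norm at least $\frac12+2\gamma$. Orthogonality gives three facts.

- **(G1)** Points in the hulls of different clusters interact only if both are exposed.
- **(G2)** Unexposed points in the hulls of different clusters are at least $1+\gamma$ apart.
- **(G3)** If $v_c\in\mathcal H_c$, $\|v_c\|\le1$, $\omega_c\ge0$ and $\sum_c\omega_c\le1$, then $\|\sum_c\omega_cv_c\|^2\le\max_c\omega_c$.

The *rest set* $D_c$ is the atom of a simple cluster, or $\iota_c(\{\alpha\in\Sigma:\alpha_0\ge k_0/2\})$ for a compound cluster. It is convex, has diameter at most $\ell$, and contains no exposed point.

**A.2 Counts in a compound cluster.** In a sample or subset, let $N_k$ count atom $k$ of a given compound cluster, and put $L=N_1+\dots+N_Q$. The first update sends a member at atom $k_*$ to $\iota_c(\alpha)$, where

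$$
\alpha_{k_*}=N_{k_*}/Z,\qquad\alpha_k=k_0N_k/Z\quad(k\ne k_*)
\tag{4}
$$

for a normalizing constant $Z\le N_0+L$. If $L\le N_0$, all members therefore land in $D_c$.

For a cluster of family $d$ and an independent sample of any size,

$$
\mathbb P(L\ge k,\ L>N_0)\le4^{(1-d)k}.
\tag{5}
$$

To see this, condition on $N=L+N_0$ and put $k'=\max\{k,\lceil N/2\rceil\}$. The probability is at most $2^N4^{-dk'}\le4^{(1-d)k'}$.

**A.3 Typical subsets.** Put $s=\lceil\log^2\tilde n\rceil$. Call a compound cluster *sparse* if $\tilde np_c<4s$. The sparse clusters have total probability at most $2(4s/\tilde n)^\beta$.

The initial values in a subset of $\Pi_\nu$ form an independent sample of size $\tilde n$. If $N(A)$ of them lie in a set $A$, then

$$
|N(A)-\tilde nP(A)|\le\tfrac14\tilde nP(A)+s
\tag{6}
$$

fails with probability at most $2e^{-s/9}$, by Bernstein's inequality. When $P(A)\le1/\tilde n$, it fails with probability at most $\tilde nP(A)/s!$.

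Call the subset *typical* if (6) holds for all of the following sets:

- every cluster;
- the common part and the rare part of every compound cluster;
- the union of the sparse clusters;
- the two further deterministic sets specified for that iteration in B.6, if any.

Only $O(\tilde n)$ of these sets have probability above $1/\tilde n$. So a subset is atypical with probability at most $\tilde n^{-6}$.

In a typical subset, every cluster with $\tilde np_c<4s$ has at most $6s$ members, and the sparse clusters have at most $\tilde n^{1-\beta/2}$ members in total. Every other compound cluster satisfies $L\le0.33\,\tilde np_c<0.45\,\tilde np_c\le N_0$.

### Part B. Proofs

#### B.1 Proof of Theorem 1(A)

Let $X,Y$ be independent and finitely supported in two different clusters, with independent copies $X',Y'$. Then

$$
\|\mathbb EX-\mathbb EY\|^2=\mathbb E\|X-Y\|^2-\tfrac12\mathbb E\|X-X'\|^2-\tfrac12\mathbb E\|Y-Y'\|^2>\Delta^2-\ell^2\ge\tau^2.
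$$

The inequality is strict because $X=X'$ with positive probability. So points in the hulls of different clusters are more than $\tau$ apart, and the clusters never interact.

Consider a cluster with $N$ members, and fix one of them. In each window of $N$ iterations, with probability at least $n^{-N}$, this member shares a subset with each of the others in turn. In that case, every position at the end of the window is a convex combination giving weight at least $(\underline K(\ell)/n)^N$ to its position at the start. The diameter then shrinks by a fixed factor. This happens infinitely often almost surely, and the hulls are nested, so the cluster converges to a point. ∎

#### B.2 Proof of Theorem 1(B)(i)

Call a compound cluster *bad* if $L>Q$ and $L>N_0$ in the full sample. Each fixed cluster is bad with probability tending to zero, by the law of large numbers. By (5), these probabilities are dominated, uniformly in $n$, by the terms of the convergent series

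$$
\sum_d2^{(2Q+1)d}\,4^{(1-d)(Q+1)}=4^{Q+1}\sum_d2^{-d}.
$$

So with probability tending to one no cluster is bad.

Let a compound cluster that is not bad evolve on its own. Its initial points are unexposed, and one of the following cases applies.

1. If $L\le N_0$, all members lie in $D_c$ from time 1 on.
2. If some rare atom $k$ is absent, then $\alpha_k=0$ for all members at all times.
3. Otherwise every rare atom occurs exactly once. Given a member, choose $2\le k\le q<k'\le2q$, both different from its initial atom. Exchanging coordinates $k$ and $k'$ is an isometry that preserves the sample and fixes this member. So its iterates satisfy $\alpha_k=\alpha_{k'}$.

In each case no member is ever exposed. By (G1), these separate evolutions are the actual evolution, and (G2) gives the margin $1+\gamma$. In a cluster of $N$ members every normalized weight is at least $\underline K(\ell)/N$, so the diameter contracts by the factor $1-\underline K(\ell)$ at each step. ∎

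#### B.3 Creation of seeds

Let $d$ be the least integer with $\sigma:=2^{-d/\beta}\le1/\tilde n$. Family $d$ is sparse, and $\tilde n\sigma>2^{-1/\beta}$. It has $J=2^{(2Q+1)d}$ clusters, and each rare atom has probability $\theta=4^{-d}\sigma/Q$.

A *placement* is a tuple $\mathbf i=(i_1,\dots,i_Q)$ of distinct indices such that:

- $i_1,\dots,i_q$ lie in one subset of $\Pi_0$, and $i_{q+1},\dots,i_Q$ lie in another;
- $B_1(i_1)$ contains $i_Q$ and none of $i_2,\dots,i_{Q-1}$.

Put $I(\mathbf i)=B_0(i_1)\cup B_0(i_Q)\cup B_1(i_1)$. For $c$ in family $d$, let $E(c,\mathbf i)$ be the event that $f_{i_k}=\iota_c(e_k)$ for $1\le k\le Q$ and that $I(\mathbf i)$ contains no other member of $c$. When it occurs, call $i_1$ a *seed*.

On this event, (4) puts $i_1$ and $i_Q$ at $\iota_c(x)$ and $\iota_c(y)$ at time 1. Both points are unexposed, and at time 1 all points lie in their own hulls. So $i_1$ next interacts only with itself and $i_Q$, and $f_{i_1}^{(2)}=\iota_c(z)$.

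**Lemma 4.** *For some $a>0$, the event $\mathcal E$ that there are at least $am\tilde n^\beta$ seeds has probability tending to one, uniformly in $m\ge2$.*

*Proof.* The variable $|B_0(i)\cap B_1(i)|-1$ is hypergeometric with mean at most $\tilde n/2$. So $|B_0(i)\cap B_1(i)|>2\tilde n/3$ with probability at most $e^{-a\tilde n}$. By Markov's inequality, with probability tending to one at least half of the subsets of $\Pi_1$ contain no such $i$. Each of these subsets serves as $B_1(i_1)$ for at least $(\tilde n/3-Q)^Q$ placements.

Condition on such partitions, so that there are $H\ge am\tilde n^Q$ placements. Let $Y$ count the events $E(c,\mathbf i)$ that occur. Since $|I(\mathbf i)|\le3\tilde n$,

$$
\mathbb P(E(c,\mathbf i))=\theta^Q(1-\sigma)^{|I(\mathbf i)|-Q}\ge a\theta^Q,
\qquad
\mathbb EY\ge aJH\theta^Q\ge a'm2^d\ge a'm\tilde n^\beta.
$$

Suppose that two of these events occur and their placements share an index. That index determines the cluster and its own position in the tuple. Its $\Pi_0$-subset then determines one half of the tuple. The indices $i_1$ and $i_Q$ determine each other, being the only members of $c$ in their $\Pi_1$-subset, and this determines the other half. So the two events are the same. In particular, $Y$ is the number of seeds.

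It remains to treat disjoint placements. For different clusters, independence across indices and $1-2\sigma\le(1-\sigma)^2$ give

$$
\mathbb P(E\cap E')\le(1-\sigma)^{-2Q}\,\mathbb P(E)\,\mathbb P(E').
$$

For the same cluster, the joint probability is at most $\theta^{2Q}$. Such pairs contribute at most $JH^2\theta^{2Q}\le C(\mathbb EY)^2/J$ in total. Hence

$$
\operatorname{Var}Y\le\mathbb EY+C(\tilde n^{-1}+J^{-1})(\mathbb EY)^2,
$$

and Chebyshev's inequality completes the proof. ∎

#### B.4 The first four iterations

Put

$$
\bar u=\lceil\log\tilde n\rceil,\qquad u_4=\lfloor\beta\bar u/8\rfloor,\qquad S=\tilde n^{\beta/2},\qquad\zeta=\Big(\frac{12s}{\kappa S}\Big)^{1/2}.
$$

**Lemma 5.** *The following statements hold at time 4 outside an exceptional set of indices, whose fraction of the sample, multiplied by $1_{\mathcal E}$, has expectation $O(\tilde n^{-3})$.*

*(a) Members of simple clusters of level at least $\bar u$ have norm at most $2\zeta$.*

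*(b) Members of clusters of level below $u_4$ are within $4\tilde n^{-\beta/4}/\kappa$ of their rest sets.*

*Proof.* **Exposure at time 1 is unlikely.** Suppose that a subset of $\Pi_0$ produces an exposed point from atom $k_*$. By (4), $L>N_0$. Also $1<N_k/N_{k'}<33/32$ for all $2\le k\le q<k'\le2q$ other than $k_*$. Integers in such a ratio both exceed 32, so

$$
L\ge32(Q-3)\ge16(Q+1)=8/\beta.
$$

If the subset is typical, the cluster must be sparse. By (5) and $4^{1-d}\le2^{-d}$, the probability of exposure is at most

$$
\tilde n^{-6}+\sum_{d\text{ sparse}}2^{d/\beta}\,2^{-8d/\beta}\le\tilde n^{-6}+2(4s/\tilde n)^7=O(\tilde n^{-6}).
$$

**Regular subsets.** For $\nu\le3$, call a subset of $\Pi_\nu$ *regular* if it is typical and the following hold:

- for $\nu=0$, it produces no exposed point;
- for $\nu\ge1$, all its members come from regular subsets of $\Pi_{\nu-1}$;
- for $\nu=2,3$, it contains at least $S$ seeds.

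The seeds are independent of $\Pi_2$ and $\Pi_3$. So on $\mathcal E$ the last condition fails with probability at most $e^{-a\tilde n^\beta}$. An irregular subset meets at most $\tilde n$ subsets of the next partition. Hence the fraction of irregular subsets of $\Pi_3$, multiplied by $1_{\mathcal E}$, has expectation $O(\tilde n^{-3})$. Their members form the exceptional set. From now on we follow regular subsets only.

**Times 1 and 2.** By A.2, A.3 and (G1), all points lie in their own hulls. Members of simple clusters and of nonsparse compound clusters lie in their rest sets. By (G1), they still do at time 3.

**Time 3.** Let $i$ belong to a sparse cluster. At time 2, its squared distance from a member $j$ of another cluster is $\|f_i^{(2)}\|^2+\|f_j^{(2)}\|^2$. This is smallest when $j$ is a seed. So the seeds of other clusters, of which there are at least $S/2$, all receive the same weight $w$, and no member of another cluster receives more.

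Only sparse clusters interact with $i$, and each has at most $6s$ members. Every other cluster therefore receives normalized weight at most $12s/S$. By (G3), $f_i^{(3)}$ is within $\zeta$ of the unit ball of its own subspace.

If $i$ is itself a seed, then $w=K_2(\sqrt{1-2\gamma})\ge\kappa$. Its own cluster then also receives normalized weight at most $\zeta^2$, so $\|f_i^{(3)}\|\le\zeta$.

**Time 4.** A member of a simple cluster of level at least $\bar u$ interacts only with its own cluster and with sparse clusters. Each of these has at most $6s$ members. It gives weight at least $\kappa$ to each seed, so each cluster receives normalized weight at most $\zeta^2$. Now (G3) and the previous step give (a).

A cluster of level below $u_4$ has $p_c\ge\tilde n^{-\beta/4}$, by (3). So it has at least $\tilde n^{1-\beta/4}/2$ members in the subset, all in $D_c$, and they give each other weight at least $\kappa$. They interact with at most $\tilde n^{1-\beta/2}$ other points, each at distance at most 2 from $D_c$. This gives (b). ∎

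#### B.5 Final contraction

**Lemma 6.** *There is $v_0\in(0,\gamma^2/4]$, depending only on $\gamma$ and $\underline K$, with the following property. Start the stochastic algorithm, at any iteration, from points of norm at most $R$ with mean squared norm at most $v_0$. With probability $1-O(1/\tilde n)$, all points converge to one limit, and for every $k$ the mean $\mu_k$ and variance $V_k$ after $k$ steps satisfy $\|\mu_k\|\le\gamma$ and $V_k\le4^{-k}v_0$.*

*Proof.* Choose $\delta\in(0,\gamma]$ so that $\omega=(1-\underline K(2\delta))^2+\delta$ satisfies $10\omega/\kappa^2\le1/16$. Put $v_0=\delta^3/2$.

Consider points $x_i$ with mean $\mu$ and variance $V$, where $\|\mu\|\le\gamma$ and $V\le v_0$. Write $x_i'$ for their updates and $w_{ij}$ for the kernel weights. For a subset $B$, let $\mu_B$ be its mean and $V_B$ its mean squared distance from $\mu$. Sampling without replacement and Chebyshev's inequality give

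$$
\mathbb E\|\mu_B-\mu\|^2\le\frac V{\tilde n},\qquad\mathbb P(V_B>2v_0)\le\frac{4V}{\tilde nv_0^2}.
\tag{7}
$$

Suppose that $V_B\le2v_0$. Then all but a fraction $\delta$ of $B$ lie within $\delta$ of $\mu$. These *near* points are within $R+2\gamma\le1-\gamma$ of every point, so every total weight is at least $\kappa\tilde n/2$. Jensen's inequality gives $\|x_i'-\mu\|^2\le2V_B/\kappa$ for all $i\in B$.

For a near point, the average of $(1-w_{ij})^2$ over $j\in B$ is at most $\omega$. Writing $w_{ij}=1-(1-w_{ij})$ and using Cauchy–Schwarz,

$$
\|x_i'-\mu\|\le\frac2\kappa\Big(\|\mu_B-\mu\|+\sqrt{\omega V_B}\Big).
$$

So the average of $\|x_i'-\mu\|^2$ over $B$ is at most $V_B/16+8\|\mu_B-\mu\|^2/\kappa^2$. If $V_B>2v_0$, this average is at most 4. By (7),

$$
V':=\frac1n\sum_i\|x_i'-\mu\|^2\le\frac V{16}+\xi,\qquad\xi\ge0,\quad\mathbb E\xi\le\frac{CV}{\tilde n}.
\tag{8}
$$

The new variance is at most $V'$, and the mean moves by at most $\sqrt{V'}$.

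Let $A_k$ be the event that $V'\le4^{-r}v_0$ at step $r$ for all $1\le r\le k$. On $A_k$ we have $\|\mu_k\|\le2\sqrt{v_0}\le\gamma$, so (8) applies again. By induction, $\mathbb E[V_k1_{A_k}]\le8^{-k}v_0$.

On $A_k\setminus A_{k+1}$ we must have $\xi>\frac3{16}4^{-k}v_0$. By Markov's inequality, this has probability at most $C2^{-k}/\tilde n$. So all the $A_k$ hold with probability $1-O(1/\tilde n)$. On that event the means converge and the variance tends to zero. ∎

#### B.6 The cascade and the proof of Theorem 1(B)(ii)

**Step 1: A deterministic schedule.** Fix a large constant $b_*$, depending only on $\gamma$, $\kappa$ and $v_0$. In particular, we require that $\eta_*=(\log\lfloor b_*/4\rfloor)^{-1/2}$ satisfy

$$
\eta_*<\gamma/2,\qquad(13\eta_*/\kappa)^2+4\eta_*\le v_0.
$$

We then require $t_1$ to satisfy $2^{b_*-t_1}\le\eta_*^2$.

Let $W_4$ be the union of the simple clusters of level at least $\bar u$. For $\nu\ge4$, put

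$$
M_\nu=g(u_\nu),\qquad b_\nu=\log(1/M_\nu),\qquad\eta_\nu=(\log u_\nu)^{-1/2}.
$$

Thus $M_\nu$ is the probability of the levels from $u_\nu$ on. If $b_\nu<b_*$, stop and set $\nu_*=\nu$. Otherwise put $u_{\nu+1}=\lfloor b_\nu/4\rfloor$, and let $W_{\nu+1}$ be the union of the levels in $[2b_\nu,u_\nu)$.

By (2), $b_\nu\le\log\log u_\nu$, so the integers $u_\nu$ decrease strictly. Also

$$
\eta_\nu\le\min\{\eta_*,M_\nu^{1/2}\},\qquad\eta_\nu M_\nu\ge1/\log\tilde n.
$$

Since $\nu_*\le5+b_4/4$ and $b_4\to\infty$, we have $\nu_*+1\le b_4\le\log\log\log\tilde n$. Choose $r$ with $t_{r-1}<u_4\le t_r$. Then $b_4\le r$ and $\tilde n>t_{r-1}$, so

$$
T(\tilde n)\ge2r\ge2(\nu_*+1).
\tag{9}
$$

The set $W_\nu$ lies in the levels from $u_\nu$ on, and it carries almost all of their probability:

$$
P(W_\nu)\ge(1-\eta_\nu)M_\nu.
\tag{10}
$$

Indeed, with $b=b_\nu\ge b_*$, (2) gives

$$
\frac{P(W_{\nu+1})}{M_{\nu+1}}=\frac{g(\lceil2b\rceil)-2^{-b}}{g(\lfloor b/4\rfloor)}
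\ge\frac{\log\lfloor b/4\rfloor}{\log\lceil2b\rceil}-2^{-b}\log b
=1-O\Big(\frac1{\log b}\Big).
$$

This is at least $1-\eta_{\nu+1}$ when $b_*$ is large. For $\nu=4$, the same computation starts from $P(W_4)\ge g(\bar u)-2^{1-\bar u/(2Q+1)}$ and gives the ratio $1-O(1/\log u_4)$.

**Step 2: Good subsets.** Call index $i$ *faulty* at time $\nu$ in either of two cases:

- $f_i\in W_\nu$ and $\|f_i^{(\nu)}\|>\eta_\nu$;
- its cluster has level below $u_\nu$, and $f_i^{(\nu)}$ is farther than $\eta_\nu$ from its rest set.

Let $\phi_\nu$ be the expectation of $1_{\mathcal E}$ times the fraction of faulty indices. Lemma 5 gives $\phi_4=O(\tilde n^{-3})$.

The two further sets in A.3 are $W_\nu$ and its complement within the levels from $u_\nu$ on. Call a subset of $\Pi_\nu$ *good* if it is typical and has at most $\eta_\nu M_\nu\tilde n$ faulty members. By Markov's inequality, the fraction of subsets that are not good, multiplied by $1_{\mathcal E}$, has expectation at most

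$$
\tilde n^{-6}+\phi_\nu\log\tilde n.
\tag{11}
$$

Fix a good subset and drop the subscript $\nu$. Call a nonfaulty member *central* if its initial value lies in $W$, and *resting* if its level is below $u$. Call all other members *stray*. By (6), (10) and $s\le\eta M\tilde n/2$,

$$
M\tilde n/2\le\#\text{central}\le2M\tilde n,\qquad\#\text{stray}\le3\eta M\tilde n.
$$

Let $i$ be a resting member of cluster $c$. By (G2), it gives no weight to resting members of other clusters. It gives weight at least $\kappa$ to central points and to resting members of $c$. Since $c$ has at most $2\tilde np_c+s$ members in the subset,

$$
\|f_i^{(\nu+1)}\|\le\eta+\frac{3\eta M\tilde n+2\tilde np_c+s}{\kappa M\tilde n/2}\le\frac{9\eta+4p_c/M}\kappa.
\tag{12}
$$

If $p_c\ge M^{1/2}$, then $c$ has at least $M^{1/2}\tilde n/2$ resting members. At most $3M\tilde n$ points are central or stray. Convexity of $D_c$ then gives

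$$
\operatorname{dist}(f_i^{(\nu+1)},D_c)\le\eta+12M^{1/2}/\kappa.
\tag{13}
$$

**Step 3: Propagation.** Let $\nu<\nu_*$. By (3), clusters in $W_{\nu+1}$ have $p_c\le M^2$, and clusters of level below $u_{\nu+1}$ have $p_c\ge M^{1/2}$. Both kinds have level below $u_\nu$.

Apply (12) to the first kind and (13) to the second. Each bound is at most $13\cdot2^{-b/2}/\kappa$, which is at most $\eta_{\nu+1}$ when $b_*$ is large. So a nonfaulty member of a good subset remains nonfaulty. Hence

$$
\phi_{\nu+1}\le(1+\log\tilde n)\phi_\nu+\tilde n^{-6}.
$$

There are at most $\log\log\log\tilde n$ steps, so (11) tends to zero at $\nu=\nu_*$. By Lemma 4, the fraction of subsets of $\Pi_{\nu_*}$ that are not good tends to zero in probability.

**Step 4: The last step.** At $\nu=\nu_*$ we have $M>2^{-b_*}$, and every cluster has $p_c\le2^{-t_1}$. In a good subset, (12) sends every resting point to norm at most $13\eta_*/\kappa$.

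A central point gives weight at least $\kappa$ to the whole subset. So the stray points receive normalized weight at most $3\eta_*/\kappa$, and each cluster receives at most $3\eta_*^2/\kappa$. By (G3), its new norm is at most

$$
\eta_*+3\eta_*/\kappa+\eta_*\sqrt{3/\kappa}\le13\eta_*/\kappa.
$$

Stray points form a fraction at most $3\eta_*$ of the subset. So with probability tending to one, the mean squared norm of the whole sample at time $\nu_*+1$ is at most $(13\eta_*/\kappa)^2+4\eta_*\le v_0$.

Lemma 6 now shows that the output is a single cluster. For $\nu\ge T(\tilde n)$, (9) gives $\nu-\nu_*-1\ge\nu/2$, which proves the first inequality in (1). At these times the stochastic iterates have average norm at most $3\gamma/2<0.15$. By B.2, all full-data iterates have norm at least $1/\sqrt2$. This proves the second inequality. Every estimate above is uniform in $m\ge2$. ∎

That $P$ is tie-free is proved at the end of B.7.

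#### B.7 Proof of Proposition 2

Put $X_i^{(\nu)}=\Phi_\nu(f_i)$ and $\psi_\nu(v)=K_\nu(\|v\|)(1,v)\in\mathbb R\times\mathcal H$. The map $\psi_\nu$ is bounded, and it is continuous off the sphere $\|v\|=\tau$. The displacement of $i$ is obtained by averaging $\psi_\nu(f_j^{(\nu)}-f_i^{(\nu)})$ over $B_\nu(i)$ and dividing the second component by the first.

Fix any sequence $(m,\tilde n)$ with $m\ge1$ and $\tilde n\to\infty$. We show by induction that $f_1^{(\nu)}\to X_1^{(\nu)}$ in probability. If this holds at $\nu$, then exchangeability and the absence of ties at time $\nu$ give

$$
\mathbb E\big\|\psi_\nu(f_2^{(\nu)}-f_1^{(\nu)})-\psi_\nu(X_2^{(\nu)}-X_1^{(\nu)})\big\|\to0.
$$

Since $\Pi_\nu$ is independent of the past, we may replace $f_j^{(\nu)}$ by $X_j^{(\nu)}$ in the subset average, with an error tending to zero in mean. The $X_j^{(\nu)}$ are independent and identically distributed. So this average converges to its conditional expectation given $f_1$, whose first component is almost surely positive. This completes the induction.

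The argument covers the full algorithm as well, so $f_1^{(\nu)}-\hat f_1^{(\nu)}\to0$ in probability. This difference is bounded by $2\nu\tau$, and exchangeability gives the proposition. ∎

For the distribution of Section 4, suppose there are no ties before time $\nu$. Then $\hat f_i^{(\nu)}\to X_i^{(\nu)}$ in probability for $i=1,2$. By B.2, $\|\hat f_1^{(\nu)}-\hat f_2^{(\nu)}\|$ avoids the interval $(\ell,1+\gamma)$ with probability tending to one. So $\|X_1^{(\nu)}-X_2^{(\nu)}\|$ avoids it almost surely. By induction $P$ is tie-free, which completes the proof of Theorem 1. ∎

#### B.8 Proof of Proposition 3

On the event in (i), the full-data cluster diameters contract geometrically. Fix $\nu_0$ at which they are at most $\gamma/8$. We show by induction that $\max_i\|f_i^{(\nu)}-\hat f_i^{(\nu)}\|\to0$ in probability for $\nu\le\nu_0$.

The full-data distances avoid $(\ell,\tau+\gamma)$, and $\psi_\nu$ is uniformly continuous outside any neighbourhood of the sphere $\|v\|=\tau$. So in every subset average we may replace the stochastic iterates by the full-data iterates, with a uniformly vanishing error.

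Given the data, the resulting average for index $i$ is taken over a uniform sample without replacement, apart from the term $j=i$. Its distance from the full average has mean $O(\tilde n^{-1/2})$, and changes by $O(1/\tilde n)$ when one index is exchanged. By Azuma's inequality, this distance exceeds any fixed positive number with probability at most $e^{-a\tilde n}$. A union bound over $i$ applies because $\tilde n/\log n\to\infty$. With probability tending to one, the first components of all the full averages are at least $\underline K(\ell)\min_cp_c/2$. This completes the induction.

Hence, with probability tending to one, no two clusters interact before time $\nu_0$. At that time each cluster lies in a ball of radius $\gamma/4$ about one of its full-data iterates. These balls are more than $\tau$ apart, and the argument of B.1 finishes the proof. ∎
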